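# Certifying random families of complexes with the fewest negative pools

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $k\ge2$, and let each $k$-subset of a population of size $t$ be a positive complex independently with probability $\gamma$. A pool is negative if it contains no complex. A list of complexes is proved complete by negative pools that together contain every other $k$-set. The least number of such pools is the edge clique cover number of a random $k$-uniform hypergraph. We find its asymptotic value, including the leading constant, when $\gamma\in(0,1)$ is fixed and when $\gamma\to0$ with $\gamma\ge t^{-1/(100k)}$. The pools may depend on the complexes, and we give no efficient method of finding them.

## 1. Certificates for complexes

In group testing for complexes, a family $\Gamma$ of $k$-subsets of $[t]$ is hidden, and a pool tests positive exactly when it contains a member of $\Gamma$. Macula, Rykov and Yekhanin [9] treat a random $\Gamma$ by a two-stage procedure whose second stage tests each candidate. That stage proves that every reported set is a complex. It does not prove that none was missed.

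Only negative pools can prove this, since a $k$-set lying in no negative pool can be added to $\Gamma$ without changing any outcome. We determine how many are needed. Earlier work is discussed in Section 7.

**Definition 1.** $N(\Gamma)$ is the least number of negative pools such that every $k$-set outside $\Gamma$ lies in one of them.

A *$k$-graph* is a family of $k$-sets, called edges. A *clique* is a set all of whose $k$-subsets are edges, and a *face* is a $(k-1)$-set. Let $G$ be the $k$-graph of non-complexes. Its edges occur independently with probability $p=1-\gamma$, and $N(\Gamma)$ is the least number of cliques covering them.

Throughout, $k\ge2$ is fixed and $t\to\infty$. Logarithms and entropies are natural, $h$ is the binary entropy function, and "whp" means with probability tending to 1.

For fixed $\gamma\in(0,1)$, Theorem 1 shows that whp $N(\Gamma)$ is asymptotic to

$$\kappa_k(\gamma)\frac{t^k}{(\ln t)^{k/(k-1)}},\qquad \kappa_k(\gamma)=\max_{p<\rho<1}\frac{\rho\,h(p/\rho)\,(\ln(1/\rho))^{1/(k-1)}}{(k-1)\,((k-1)!)^{k/(k-1)}}.\tag{1}$$

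For $t^{-1/(100k)}\le\gamma=o(1)$, Theorem 2 shows that whp it is asymptotic to

$$\Big(\frac ta\Big)^k\ln\frac1\gamma,\qquad a=\Big(\frac{k!\,\Lambda}{\gamma}\Big)^{1/(k-1)},\quad\Lambda=\ln\big(t\gamma^{1/(k-1)}\big).\tag{2}$$

The main difficulty is the upper bound in (1). We choose the pools first and build $G$ around them. Section 4 shows that the pools cannot be decoded from the $k$-sets they cover. Section 5 uses this to give $G$ exactly the right distribution.

## 2. Counting pools and covering a remainder

**Proposition 1.** In the two ranges above, whp $N(\Gamma)$ is at least $1-o(1)$ times (1) and (2), respectively.

**Proof.** Let $F$ be a random $k$-graph of density $\rho>p$, and obtain $G$ by keeping each edge with probability $p/\rho$. If $F$ has $M$ cliques, at most $M^n$ of its subgraphs are unions of $n$ cliques. On the other hand, whp
$$-\ln\Pr(G\mid F)=(1+o(1))\rho\tbinom tkh(p/\rho).$$
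Hence whp $N(\Gamma)\ln M\ge(1-o(1))\rho\binom tkh(p/\rho)$. By Markov's inequality, whp
$$\ln M\le\max_s\Big\{s\ln\frac{\mathrm et}s-\binom sk\ln\frac1\rho\Big\}+O(\ln t).$$

For fixed $\rho$, the right side is asymptotic to $(1-1/k)s\ln t$, where $s^{k-1}=(k-1)!\ln t/\ln(1/\rho)$. This gives (1). For $\gamma\to0$, take $\rho=1-\gamma/k$. The right side is then asymptotic to $(1-1/k)a\Lambda$, and $\rho h(p/\rho)\sim(1-1/k)\gamma\ln(1/\gamma)$. This gives (2). ∎

**Definition 2.** A $j$-graph $F$ is *quasirandom with density $\rho$* if
$$\Big|\mathbb E_{x\in[t]^j}(1_F(x)-\rho)\prod_{i=1}^jg_i(x)\Big|\le t^{-2/5}$$
whenever each $g_i:[t]^j\to[0,1]$ does not depend on $x_i$. Here $1_F$ vanishes on tuples with a repeated entry.

It suffices to check $0,1$-valued $g_i$. By Hoeffding's inequality and a union bound, a random $j$-graph with $2\le j\le k$ is quasirandom with probability at least $1-\mathrm e^{-t}$.

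**Lemma 1.** Let $\gamma\ge t^{-1/(100k)}$ be bounded away from 1, and put $b_0=(\ln t/\gamma)^{1/(k-1)}$. If $G$ is quasirandom with density $p$ and $0<\eta\le1$, then any $\eta t^k$ or fewer of its edges can be covered by
$$O\Big(\frac{\eta\ln(\mathrm e/\eta)\,t^k}{b_0\ln t}\Big)+o\big((t/b_0)^k\big)$$
cliques of $G$.

**Proof.** Let $E\subseteq G$ have exactly $\eta t^k$ edges, with $\eta\ge t^{-1/(20k)}$. We find a clique containing $\Omega(b_0\ln t/\ln(1/\eta))$ of them. The lemma follows by removing such cliques repeatedly, summing over dyadic values of $\eta$, and covering the last $t^{k-1/(20k)}$ edges singly.

For a small constant $\theta$, put $s=\lceil\theta(\ln t/\ln(1/\eta))^{1/(k-1)}\rceil$. Take $\lceil\theta b_0/s\rceil$ disjoint complete $k$-partite $k$-graphs with parts of size $s$. Call their vertices *positions* and their edges *box edges*. Assign independent uniform elements of $[t]$ to the positions. For a set $I$ of positions and a family $\mathcal H$ of non-box $k$-subsets of $I$, put
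$$\Phi(I,\mathcal H)=\mathbb E\prod_{\text{box edges }e\subseteq I}1_E(x_e)\prod_{e\in\mathcal H}\frac{1_G(x_e)}p.$$

By Jensen's inequality, a box with parts of sizes $s_1,\dots,s_k$ has density at least $\eta^{s_1\cdots s_k}$ in $E$. As a function of $s_1$, this density has the form $\mathbb EW^{s_1}$ with $W\ge0$, and $\mathbb EW^{s_1}\ge\mathbb EW^{s_1-1}\,\mathbb EW$. So deleting $k$ positions multiplies $\Phi(I,\emptyset)$ by at most $\eta^{-ks^{k-1}}\le t^{1/20}$. Also $|\mathcal H|\le t^{1/20}$. For small $\theta$, the factors $1/p$ of the $k$-sets meeting a given one have product at most $t^{1/20}$.

We claim that
$$|\Phi(I,\mathcal H)-\Phi(I,\emptyset)|\le2|\mathcal H|\,t^{-3/10}\,\Phi(I,\emptyset).$$
Choose $e\in\mathcal H$ and fix the variables outside $e$. Every other factor omits a variable of $e$. By quasirandomness, dropping $e$ changes $\Phi$ by at most $t^{-2/5+1/20}\Phi(I\setminus e,\mathcal H')$, where $\mathcal H'$ consists of the members disjoint from $e$. By induction on $|\mathcal H|$,
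$$\Phi(I\setminus e,\mathcal H')\le2\Phi(I\setminus e,\emptyset)\le2t^{1/20}\Phi(I,\emptyset).$$
This proves the claim.

Thus $\Phi>0$ when all positions and all non-box $k$-sets are used. An assignment contributing to it has distinct entries and forms a clique with at least $\theta b_0s^{k-1}$ edges of $E$. ∎

## 3. Random pools in a host

In Sections 3–5, fix $\rho,\beta\in(0,1)$ and $z>0$ such that
$$z\,(k/\beta-1)\ln(1/\rho)>h(\mathrm e^{-z}).\tag{3}$$
Put $c=(1-\beta)/10$ and
$$b=\Big\lfloor\Big(\frac{\beta(k-1)!\ln t}{\ln(1/\rho)}\Big)^{1/(k-1)}\Big\rfloor,\qquad n=\Big\lfloor z\rho\binom tk\Big/\binom bk\Big\rfloor,$$
$$w=\frac{nb}t,\qquad D=\binom{b-1}{k-1},\qquad L=\lceil\ln^6t\rceil,\qquad\lambda=\frac{\ln t}{\sqrt b}.$$
Then $D=\Theta(\ln t)$, $w=\Theta(t^{k-1}/\ln t)$ and $wD\le z\rho\binom t{k-1}$.

**Definition 3.** An element $x\notin B$ *extends* $B$ in $F$ if $f\cup\{x\}\in F$ for every face $f\subseteq B$. The *link* of $v$ is the family of faces $f$ with $f\cup\{v\}\in F$. We call $F$ a *host* if:

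- every $B$ with $|B|\le b$ has $(1\pm t^{-4c})\rho^{\binom{|B|}{k-1}}t$ extensions;
- $F$ is quasirandom with density $\rho$, and so are its links when $k\ge3$.

An ordering of $[t]$ is *regular* if every such $B$ has $(1\pm t^{-3c})\rho^{\binom{|B|}{k-1}}|I|$ extensions in each interval $I$ of length at least $t/\ln t$.

These expected counts are at least $t^{10c-o(1)}$. By Chernoff bounds, a random $k$-graph of density $\rho$ is whp a host, and a random ordering of a host is whp regular.

Fix a host $F$. All estimates below are uniform in $F$. Let $X=(K_1,\dots,K_n)$ consist of independent uniform $b$-cliques of $F$, called the pools, and let $Y$ be the family of $k$-sets they cover. Counting cliques one element at a time gives
$$\Pr(B\subseteq K_i)=(1\pm t^{-3c})\,b(b-1)\cdots(b-s+1)\,t^{-s}\rho^{-\binom sk}\tag{4}$$
for each clique $B$ of size $s\le b$. So the number of pools containing a given edge is asymptotically Poisson with mean $z$. The maximum of these numbers is whp at most $\ln t$ and has expectation $O(\ln t)$.

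Fix a regular ordering. Call $v$ *early* if at least $t/\ln t$ elements follow it, and let $V$ be the set of elements preceding $v$. Put
$$X_V=(K_i\cap V)_i,\qquad S_v=\{i:v\in K_i\},\qquad Y_v=\{f\subseteq V:f\cup\{v\}\in Y\}.$$
Given $X_V$, the events $i\in S_v$ are independent. Their probabilities $q_i$ are the *weights* of the pools at $v$. Let $v$ be early and $s=|K_i\cap V|$. Counting completions shows that $q_i$ is zero or asymptotic to $(b-s)\rho^{-\binom s{k-1}}/(t-|V|)$. Hence
$$q_i\le t^{-1+\beta(s/b)^{k-1}+o(1)}\le t^{-9c}.\tag{5}$$

For a family $T$ of faces in $V$ that belong to the link of $v$, call pool $i$ *$T$-biased* if it contains more than $D|T|/(\rho\binom t{k-1})+Db^{-1/4}$ of them.

**Lemma 2.** For early $v$, with probability at least $1-\exp(-t^{k-1})$, the $T$-biased pools have total weight $O(w/\sqrt b)$ for every $T$.

**Proof.** Condition on $v\in K_1$, and let $x$ count the faces of $T$ in $K_1$. By (4), $\mathbb Ex=(1+O(t^{-3c}))D|T|/(\rho\binom t{k-1})$. Intersecting pairs of faces contribute $O(D^2/b)$ to $x^2$. The number of ordered disjoint pairs $f,f'\in T$ for which $f\cup f'\cup\{v\}$ is a clique is
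$$\rho^{\binom{2k-1}k-2}|T|^2+O(t^{2k-2-2/5}).$$
To see this, use quasirandomness to replace indicators by $\rho$ one at a time. Treat first the $k$-sets avoiding $v$, and then those containing $v$ other than $f\cup\{v\}$ and $f'\cup\{v\}$.

By (4), $\operatorname{Var}x=O(D^2/b)$, so $K_1$ is biased with conditional probability $O(b^{-1/2})$. The biased weight is therefore a sum of independent terms in $[0,t^{-9c}]$ with mean $O(w/\sqrt b)$. It exceeds a suitable multiple of $w/\sqrt b$ with probability at most $\exp(-t^{k-1+8c})$. Sum over the at most $2^{t^{k-1}}$ choices of $T$. ∎

**Lemma 3.** Let $R_1,\dots,R_{Lm}$ be exchangeable given $\mathcal C$, each with $\exp(O(\ln^2t))$ possible values. Split them into $L$ consecutive *windows* of length $m$. Let the *past* $\mathcal P_\ell$ consist of $\mathcal C$ and the windows before window $\ell$. Given $\mathcal P_\ell$, window $\ell$ can be coupled with $m$ independent samples from the conditional law of its first term, so that each term differs with overall probability at most $\zeta_\ell$, where $\sum_\ell\zeta_\ell=O(L/\ln^2t)$.

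**Proof.** The numbers $H(R_l\mid\mathcal C,R_1,\dots,R_{l-1})$ are nonincreasing and are $O(\ln^2t)$. Let $\Delta_\ell$ be their drop across window $\ell$. Given $\mathcal P_\ell$, the mutual information between a term and the earlier terms of its window is at most $\Delta_\ell$. Couple the terms successively. Pinsker's inequality permits $\zeta_\ell=\sqrt{\Delta_\ell}$, and Cauchy–Schwarz gives $\sum\zeta_\ell=O(\sqrt L\ln t)$. ∎

**Lemma 4.** Let $L^2\le m\le w$. Let $(J_l,U_l)$, $l\le m$, be independent and identically distributed, where $J_l$ is a label and $U_l$ is a family of at most $D$ faces. Suppose that:

1. $\Pr(\mathcal B\subseteq U_1\mid J_1)\le\exp(-b^{1/3}|\mathcal B|)$ for every family $\mathcal B$ of faces;
2. $m\Pr(\mathcal B\subseteq U_1)\le t^{-c}$ when $|\mathcal B|=2$.

Put $Z(f)=|\{l:f\in U_l\}|$ and $a_f=\mathbb EZ(f)$. Then
$$H(Z\mid J_1,\dots,J_m)\ge\sum_f\Big(a_f\ln\frac{\mathrm e}{a_f}+\mathbb E\ln Z(f)!\Big)-O\Big(\frac{t^{k-1}\ln L}{L^2}\Big).$$

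**Proof.** Put $\xi=L^{-2}$. By the first hypothesis, $\Pr(\mathcal B\subseteq U_1\mid J_1)\le\xi^{4|\mathcal B|}$. We also have
$$m\Pr(\mathcal B\subseteq U_1)\le\xi^{4|\mathcal B|}\qquad(|\mathcal B|\ge2).$$
For $|\mathcal B|\ge b^{-1/4}\ln t$ this follows from the first hypothesis. Otherwise the right side is $t^{-o(1)}$, and the second applies.

Let $Z_l$ count only $U_1,\dots,U_l$. Revealing the $U_l$ in decreasing order and using independence gives
$$H(Z\mid J_1,\dots,J_m)\ge\sum_lI(U_l;Z_l\mid J_l).$$
Put $a'_f=\max(a_f,\xi)$ and $g_l(U)=\prod_{f\in U}mZ_l(f)/(la'_f)$. Let $U'$ be a fresh sample of $U_l$ given $J_l$. The Donsker–Varadhan inequality gives
$$I(U_l;Z_l\mid J_l)\ge\mathbb E\ln g_l(U_l)-\ln\mathbb Eg_l(U').$$

Suppose $l\ge\xi m$. Expand $g_l(U')$ by assigning each face to one of $U_1,\dots,U_l$, and take expectations given $U'$ and $J_l$. The block $\mathcal B$ assigned to $U_l$ contributes at most $\xi^{2|\mathcal B|}$. Any other block, summed over its index, contributes at most 1 if it is a singleton and at most $\xi^{2|\mathcal B|}$ otherwise. Hence
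$$\mathbb Eg_l(U')\le(1+\xi^2)^D\exp\Big(\sum_{j\ge2}(D\xi^2)^j\Big)\le\mathrm e^{\xi}.$$

For $l<\xi m$, use nonnegativity of information. Jensen's inequality gives $\mathbb E\ln g_l(U_l)\le D\ln(1+m/(\xi l))$, so omitting these terms loses $O(mD\xi\ln L)$. Finally,
$$\sum_{l=1}^m\mathbb E\ln g_l(U_l)=\sum_f\Big(\mathbb E\ln Z(f)!+a_f\ln\frac1{a'_f}+\frac{a_f}m\ln\frac{m^m}{m!}\Big).$$
Stirling's formula and $a_f\ln(a'_f/a_f)\le\xi$ finish the proof. ∎

**Definition 4.** Let $\nu$ be the law of a random set of at most $b$ elements. A nonempty set $B$ is *$\nu$-heavy* if it lies in that random set with probability greater than $\exp(-\lambda|B|)$. To *prune* a set is to delete heavy subsets from it, by a fixed rule, until none remains.

There are at most $(b\mathrm e^\lambda)^s$ heavy sets of size $s$. So, given $\nu$, a heavy set can be described with $O(\lambda)$ nats per element. The index of a pool costs $O(\ln t)=O(\lambda\sqrt b)$ nats.

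## 4. Decoding the pools

**Definition 5.** A *marking* is a random sequence $A=(A_1,\dots,A_n)$ with $A_i\subseteq K_i$ and any joint distribution with $X$. Put $|A|=\sum_i|A_i|$.

**Proposition 2.** Under (3), there is a constant $\delta>0$ such that, uniformly over all markings,
$$H(A\mid Y)\ge\delta\,\mathbb E|A|\ln t-o(t^k).$$

**Proof.** Put
$$H_1=(1-\beta/k)\,nb\ln t,\qquad H_0=\rho\tbinom tkh(\mathrm e^{-z}).$$
By (3), we can choose $\delta>0$ with $H_1-H_0\ge\delta nb\ln t$. By compactness, some marking minimizes $H(A\mid Y)-\delta\mathbb E|A|\ln t$, and it suffices to treat this marking. Write $\mathbb E|A|=\alpha nb$. Subadditivity gives $H(Y)\le H_0+o(t^k)$, so it is enough to prove
$$H(Y,A)\ge\alpha H_1+(1-\alpha)H_0-o(t^k).\tag{6}$$

*Step 1: windows.* Fix a regular ordering. Give every pair $(v,i)$ an independent uniform time in $[0,1]$, and list $S_v$ as $i_1,i_2,\dots$ in order of time. Put $m=\lfloor(1-t^{-c})w/L\rfloor$ and $M_v=\{i:v\in A_i\}$. Let $\mathcal C$ consist of $|S_v|$ and the restrictions of $Y$ and $A$ to $V$.

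We use only early $v$, and only the event $Lm\le|S_v|\le2w$, which $\mathcal C$ determines. All other terms below are taken to be zero. The *record* $R_l$, for $l\le Lm$, consists of $i_l$, the set $K_{i_l}\cap V$, and whether $i_l\in M_v$. In expectation only $o(nb)$ pairs $(v,i)$ with $v\in K_i$ have no record.

The records are exchangeable given $\mathcal C$. Split them into windows $\ell=0,\dots,L-1$. By the chain rule,
$$H(Y,A)\ge\sum_{v,\ell}I(\text{window }\ell;\,Y_v,M_v\mid\mathcal P_\ell).\tag{7}$$

*Step 2: sets of small weight are rarely met.* Let $\sigma$ record, for every $i$, which ranks within $K_i$ are marked. It has at most $2^{nb}$ values. The *data* at $(v,l)$ are $(X_V,\sigma,|S_v|,i_1,\dots,i_{l-1})$. They determine $\mathcal C$ and the earlier records.

Suppose the data determine functions $g_{v,l}\ge0$ with $\sum_iq_ig_{v,l}(i)\le w$. Then
$$\mathbb E\sum_{v,l}\ln(1+g_{v,l}(i_l))\le3nb.\tag{8}$$
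Indeed, treat $\sigma$ as a fixed parameter, with $g=0$ on impossible data. Given $X_V$, a list of length $j$ has probability at most $q_{i_1}\cdots q_{i_j}/j!$. So $\prod_l(1+g_{v,l}(i_l))$ has conditional mean at most $\exp(Q_v+w)$, where $Q_v=\sum_iq_i$. Therefore
$$\prod_v\mathrm e^{-Q_v-w}\prod_l(1+g_{v,l}(i_l))$$
has mean at most 1. Sum over $\sigma$, apply Jensen's inequality, and use $\mathbb E\sum_vQ_v\le nb=tw$. This gives (8).

Now let the data determine sets of pools, each of expected weight at most $\varepsilon^2w$. Take $g$ to be $1/\varepsilon$ times the indicator of the set when its weight is at most $\varepsilon w$, and zero otherwise. By (8) and Markov's inequality, $i_l$ lies in its set for at most $3nb/\ln(1/\varepsilon)+\varepsilon nb$ records in expectation. Thus *sets of expected weight $o(w)$ account for $o(nb)$ records.*

*Step 3: exceptional pools.* Fix $v$, a window with past $\mathcal P$, and $l$ in that window. Put $W_i=(K_i\cap V)\setminus A_i$. Let $\nu_i$ be the law of $W_i$ given $\mathcal P$ and $i_l=i$. Prune $W_i$ with respect to $\nu_i$ to obtain $W_i^\circ$, deleting nothing if $i_l=i$ is impossible given $\mathcal P$.

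Call $i$ *exposed* if at least $\sqrt b$ elements are deleted. Form a marking $A'$ by adding to $A$ the deleted elements of all exposed pools. We can describe $A'$ by giving $\mathcal P$, the exposed indices and their deleted heavy sets. With minimality, this yields
$$\delta\ln t\;\mathbb E(|A'|-|A|)\le H(A'\mid Y,A)\le O(w\ln^2t)+O(\lambda)\,\mathbb E(|A'|-|A|).$$
Since $\lambda=o(\ln t)$, the expected number of exposed pools is $O(w\ln t)$. By (5), their expected weight is $o(w)$.

Call a $k$-set $e\subseteq V$ *popular* if $m\Pr(e\subseteq K_{i_l}\mid\mathcal P)>t^{-c}$. There are at most $mb^kt^c$ popular sets. By (5) and the bound on multiplicities, the pools containing one also have expected weight $o(w)$. By Step 2, both kinds of exceptional pools account for $o(nb)$ records.

Let $U_l$ be empty if $K_{i_l}$ contains a popular set. Otherwise let it consist of the faces of $K_{i_l}\cap V$ whose first element lies in $W^\circ_{i_l}$.

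A family $\mathcal B$ of faces of a $b$-set has at least $|\mathcal B|/b^{k-2}$ distinct first elements, and $W_i^\circ$ has no heavy subset. Therefore
$$\Pr(\mathcal B\subseteq U_l\mid\mathcal P,i_l)\le\exp(-\lambda|\mathcal B|/b^{k-2})=\exp(-\Omega(\sqrt b)|\mathcal B|).$$
Two distinct faces span at least $k$ elements, so the exclusion of popular sets gives the second hypothesis of Lemma 4. Both hypotheses thus hold for the law of $(i_l,U_l)$ given $\mathcal P$.

*Step 4: the information in a window.* Let $J$ be the list of indices in the window. Obtain $J^*$ by replacing those outside $M_v$ by zero. Let $Z(f)$ count the $U_l$ in the window that contain $f$. The corresponding term of (7) is at least
$$\big[H(J^*\mid\mathcal P)-H(J^*\mid M_v,\mathcal P)\big]+\big[H(Z\mid J,\mathcal P)-H(Z\mid Y_v,\mathcal P)\big].\tag{9}$$

Let $\pi_l(i)$ be the probability, given the data, that the entry of $J^*$ at $l$ is $i\ne0$. Then
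$$H(J^*\mid\mathcal P)\ge\mathbb E\sum_{l:\,i_l\in M_v}\ln\frac1{\pi_l(i_l)}.$$
Given $M_v$, describing $J^*$ costs at most $m\ln2$, plus $\ln(2w)$ for each nonzero entry. Apply (8) with $g=w\pi_l/q$. It follows that the first brackets in (9) sum to at least
$$\mathbb E\sum_{v,l:\,i_l\in M_v}\ln(1/q_{i_l})-O(nb).\tag{10}$$

For the second bracket, put $a_f=\mathbb E(Z(f)\mid\mathcal P)$ and $y_f=\Pr(f\in Y_v\mid\mathcal P)$. The support of $Z$ lies in $Y_v$. Cross-entropy with independent Poisson variables of means $a_f1[f\in Y_v]/y_f$ gives
$$H(Z\mid Y_v,\mathcal P)\le\mathbb E\sum_f\Big(a_f\ln\frac{\mathrm ey_f}{a_f}+\ln Z(f)!\Big).$$

Replace the window by independent records as in Lemma 3. By Fano's inequality, this changes $H(Z\mid J,\mathcal P)$ by $O(m+m\zeta_\ell\ln^2t)$. The expected factorial terms change by $O(m\zeta_\ell D\ln m)$. These errors total $O(w)$ for each $v$. By Lemma 4, the second brackets sum to at least
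$$\mathbb E\sum_{v,l}\sum_{f\in U_l}\ln(1/y_f)-o(t^k).\tag{11}$$

*Step 5: the probabilities $y_f$.* For $f\subseteq V$ and $l$ in window $\ell$, put
$$x_\ell(f)=\big(m\Pr(f\subseteq K_{i_l}\mid\mathcal P_\ell)-z/L\big)_+.$$
The family $T=\{f:x_\ell(f)>0\}$ is determined by the past. By Lemma 2 and Step 2, only $o(nb)$ records are $T$-biased. Since $mD/(\rho\binom t{k-1})\le z/L$, we obtain $\mathbb E\sum_{v,\ell,f}x_\ell(f)=o(t^k)$.

Let $x(f)$ be $\sum_\ell x_\ell(f)$, plus 1 if $f$ lies in a pool of $S_v$ that has no record. Then $\mathbb E\sum_{v,f}x(f)=o(t^k)$ as well. If $f$ lies in no pool of an earlier window, conditioning on successive windows gives
$$1-y_f\ge(1-z/L)^{L-\ell}-\mathbb E(x(f)\mid\mathcal P_\ell).$$

Fix $\eta>0$. The expected number of triples $(v,l,f)$ with $f\subseteq K_{i_l}\cap V$ and $\mathbb E(x(f)\mid\mathcal P_\ell)>\eta/2$ is at most $(1+2z/\eta)\,\mathbb E\sum_{v,f}x(f)=o(t^k)$. For every other triple in which $i_l$ is the first pool of $S_v$ containing $f$,
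$$\ln(1/y_f)\ge\varphi(\ell/L),\qquad\varphi(\tau)=\big(-\ln(1-\mathrm e^{-z(1-\tau)}+\eta)\big)_+.$$

*Step 6: averaging.* Insert (5) in (10) and the last bound in (11). Each pair $(v,i)$ now contributes $O(\ln t)$. At a cost of $o(t^k)$, we may therefore include the pairs with no record and the exceptional pools. We may also ignore pruning, which removes at most $b^{k-3/2}=o(D)$ faces from a pool that is not exposed. Since $\varphi$ is Lipschitz, we may replace $\ell/L$ by the time of $(v,i)$.

Average over a uniform ordering independent of $(X,A)$. Irregular orderings contribute $o(t^k)$. The rank of a marked element within its pool is uniform, so (10) contributes at least $\alpha H_1-o(t^k)$.

For a $k$-set $e\subseteq K_i$, let $r_e$ count the other pools containing it. The first element of $e$ is uniform, so up to $o(t^k)$ the contribution of (11) is at least
$$\mathbb E\sum_i\sum_{u\in K_i\setminus A_i}\frac1k\sum_{e:\,u\in e\subseteq K_i}\int_0^1(1-\tau)^{r_e}\varphi(\tau)\,d\tau.$$
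By (4), given $K_i$, any two of the $r_e$ are asymptotically independent Poisson variables of mean $z$. So the innermost sum differs from $D\int_0^1\mathrm e^{-z\tau}\varphi(\tau)\,d\tau$ by $o(D)$ in mean. Whatever the marking, the whole expression equals
$$(1-\alpha)\rho\tbinom tk\int_0^1z\mathrm e^{-z\tau}\varphi(\tau)\,d\tau+o(t^k).$$
As $\eta\to0$, the integral tends to
$$\int_{\mathrm e^{-z}}^1\ln\frac y{y-\mathrm e^{-z}}\,dy=h(\mathrm e^{-z}).$$
This proves (6). ∎

## 5. Building the complexes around the pools

**Proposition 3.** Assume (3), and obtain $G$ from a host $F$ by keeping each edge independently with probability $1-\mathrm e^{-z}$. One can choose $n$ cliques of $G$ so that the expected number of uncovered edges is $o(t^k)$.

Fix a regular ordering. We generate $X$ and $G$ together, one element at a time. We maintain disjoint sets $C_i,A_i\subseteq K_i$, initially empty, with each $C_i$ a clique of $G$. Define $G_v$ in the same way as $Y_v$.

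Put $m=\lfloor(1-t^{-c})w\rfloor$ and $Q=\sum_iq_i$. Call $X_V$ *good* if:

- $Q=(1\pm t^{-2c})w$;
- every face in $V$ lies in pools of total weight at most $(1+t^{-2c})z$;
- every $k$-set in $V$ lies in at most $\ln t$ pools.

By (4), (5) and Chernoff bounds, $X_V$ is whp good, uniformly over early $v$.

**Algorithm 1.** If $v$ is not early, generate $S_v$ and $G_v$ independently with their required laws. If $v$ is early, proceed as follows.

1. Draw $Lm$ indices independently with probabilities $q_i/Q$ and record their sets $C_i$. If $X_V$ is not good, record empty sets. Apply Lemma 3 with $\mathcal C$ the restriction of $G$ to $V$, and fix a window with $\zeta_\ell=o(1)$. Let $\mathcal P$ be its past and $\nu$ the conditional law of its first set.
2. Obtain $C_i^\circ$ by pruning $C_i$, using only $\nu$-heavy sets of size at least $\sqrt b$. If $C_i^\circ\ne C_i$ for at least $wt^c$ indices, move all the deleted elements from $C_i$ to $A_i$. Otherwise move nothing.
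3. Generate $S_v$ and $G_v$ by the couplings of Lemma 5 below.
4. For each $i\in S_v$, add $v$ to $C_i$ if all faces of $C_i$ lie in $G_v$. Otherwise call $(v,i)$ *dropped*.

**Lemma 5.** Step 3 can be carried out so that $X$ and $G$ have their required distributions, and the expected number of pairs dropped at each early $v$ is $o(w)$.

**Proof.** Given the state and a good $X_V$, the indices in the chosen window are independent of the earlier windows. Replacing their number by a Poisson variable of mean $Q$ gives independent Poisson counts of means $q_i$. Couple these with Bernoulli variables of the same means to obtain $S_v$. It has the right conditional law, and differs from the window in $O(wt^{-c}+\sum q_i^2)=o(w)$ indices in expectation. If $X_V$ is not good, generate $S_v$ directly.

Let $U_l$ be the family of faces of the $l$th pruned set in the window. By goodness,
$$a_f:=m\Pr(f\in U_l\mid\mathcal P)\le z,$$
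and the second hypothesis of Lemma 4 holds. The first holds with constant labels. For $1\le|\mathcal B|\le b^{-1/3}(\ln t)/2$, it follows from $z/m\le t^{-1/2}$. A larger family inside $U_l$ spans at least $|\mathcal B|/b^{k-2}\ge\sqrt b$ elements, and their set is not heavy.

Given $\mathcal P$, couple the $U_l$ with independent copies $\widetilde U_l$ by Lemma 3, and let $Z$ be the count vector of the copies. Lemma 4 says that $Z$ has relative entropy $O(t^{k-1}L^{-2}\ln L)$ with respect to a vector $\Pi$ of independent Poisson variables of means $a_f$.

Marton's inequality [10] states that a law on $M$ coordinates, at relative entropy $\Delta$ from a product law, can be coupled with it so that at most $\sqrt{M\Delta/2}$ coordinates differ in expectation. Couple $Z$ and $\Pi$ in this way. Since $a_f\le z$, we can enlarge the support of $\Pi$ to a set $G_v$ containing each face of the link in $V$ independently with probability $1-\mathrm e^{-z}$. This is its law given $\mathcal P$, and hence given the earlier part of $G$.

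By Cauchy–Schwarz, the expected number of $l$ with $\widetilde U_l\not\subseteq G_v$ is at most
$$\mathbb E\sum_fZ(f)1[Z(f)\ne\Pi(f)]=O\big(t^{k-1}(L^{-2}\ln L)^{1/4}\big)=o(w).$$
If nothing was moved in Step 2, the pools with $C_i^\circ\ne C_i$ have weight at most $wt^{-8c}$. The two coupling errors and the event that $X_V$ is not good also cost $o(w)$ pairs. These are all the ways in which a pair can be dropped. ∎

**Proof of Proposition 3.** Count the pairs with $v\in K_i$ and $v$ not early as dropped too. Then $o(nb)$ pairs are dropped in expectation. It remains to bound the elements moved to the $A_i$.

For $x\in[0,1]$, let $A^x$ and $G^x$ be the marking and the part of $G$ constructed after $\lfloor xt\rfloor$ elements. Put
$$\alpha_t(x)=\frac{\mathbb E|A^x|}{nb},\qquad u_t(x)=t^{-k}\sum_v\mathbb E|Y_v\triangle G_v|,$$
where the sum is over those elements.

To describe $A^x$ given $G^x$, list the steps at which elements were moved. For each such step, give the earlier windows, and then the deleted heavy sets with their indices. The windows cost $O(Lw\ln^2t)$ nats, which is less than the number of elements moved. The rest costs $O(\lambda)$ per element. Thus $H(A^x\mid G^x)=o(t^k)$.

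Subadditivity gives $H(G^x\mid Y)\le t^ku_t(x)\ln(\mathrm e/u_t(x))$. Proposition 2 now yields
$$\alpha_t(x)\le C\,u_t(x)\ln\frac{\mathrm e}{u_t(x)}+o(1),\tag{12}$$
where $C$ denotes a constant.

Conversely, $\mathbb E|G_v|=\mathbb E|Y_v|+o(t^{k-1})$, so
$$\mathbb E|Y_v\triangle G_v|=2\,\mathbb E|Y_v\setminus G_v|+o(t^{k-1}).$$
A face of $Y_v\setminus G_v$ lies in some $K_i$ with $i\in S_v$. Either $(v,i)$ was dropped, or the face contains an element already dropped or moved in pool $i$. Each element lies in at most $b^{k-2}$ faces of the pool.

Fix $x<x'$. By regularity, the number of elements of a pool in the corresponding interval is asymptotically binomial. So it is at most $2(x'-x)b$ for all but $o(n)$ pools in expectation. Since $nb^k=O(t^k)$,
$$u_t(x')-u_t(x)\le C(x'-x)\,\alpha_t(x')+o(1).\tag{13}$$

The functions $u_t$ are uniformly Lipschitz up to an error $O(1/t)$. By (12) and (13), every subsequential limit $u$ satisfies $u(0)=0$ and $u'\le Cu\ln(\mathrm e/u)$ almost everywhere. The integral of $1/(u\ln(\mathrm e/u))$ diverges at zero, so $u\equiv0$. Hence $u_t(1)=o(1)$ and $\alpha_t(1)=o(1)$.

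The final cliques $C_i$ leave at most $|G\setminus Y|+D\sum_i|K_i\setminus C_i|$ edges uncovered. This has expectation $o(t^k)$. ∎

## 6. The number of negative pools

**Theorem 1.** Fix $k\ge2$ and $\gamma\in(0,1)$, and let each $k$-set be a complex independently with probability $\gamma$. With $\kappa_k$ as in (1), whp
$$N(\Gamma)=(\kappa_k(\gamma)+o(1))\frac{t^k}{(\ln t)^{k/(k-1)}}.$$

**Proof.** The expression maximized in (1) vanishes at both endpoints. Let $\rho$ be an interior maximizer, and define $z$ by $p=\rho(1-\mathrm e^{-z})$. The derivative of $\rho h(p/\rho)$ is $z$, so
$$(k-1)\,z\ln(1/\rho)=h(\mathrm e^{-z}).$$
Thus (3) holds for every $\beta<1$, and substitution gives
$$n\sim\beta^{-k/(k-1)}\kappa_k(\gamma)\frac{t^k}{(\ln t)^{k/(k-1)}}.$$

Take $F$ random with density $\rho$, so that $G$ is random with density $p$. Whp $F$ is a host. By Proposition 3 and Markov's inequality, whp $n$ cliques cover all but $o(t^k)$ edges of $G$. Lemma 1 covers the rest with $o(n)$ cliques. Let $\beta\to1$ and use Proposition 1. ∎

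**Example 1.** For $k=3$ and $\gamma=1/2$, the maximum occurs near $\rho=0.749$, and $\kappa_3(1/2)\approx0.0453$. Dividing the number of negative triples by the number in a largest negative pool gives only the constant $0.0196$. The pools in the proof have about 89% of the largest possible size.

**Theorem 2.** Fix $k\ge2$, and let $\gamma\to0$ with $\gamma\ge t^{-1/(100k)}$. In the same model, with $a$ as in (2), whp
$$N(\Gamma)=(1+o(1))(t/a)^k\ln(1/\gamma).$$

**Proof.** Fix $0<\delta<1/3$, and now put $b=\lfloor(1-\delta)a\rfloor$. Let $Z$ count the $b$-cliques of $G$, and let $Z_e$ count those containing the $k$-set $e$. For $Z$, and for $Z_e$ conditioned on $e\in G$, the variance divided by the squared mean is at most
$$\sum_{j=1}^b\binom bj\Big(\frac bt\Big)^jp^{-\binom{k+j}k}.$$
The logarithm of the last factor is at most $(1+o(1))(k+j)\Lambda((k+j)/a)^{k-1}$, and it is $o(1)$ for $j<k$. If $k+j\le a/10$, the term is therefore at most $(b^2t^{-4/5+o(1)})^j\le t^{-3j/4}$. Otherwise it is at most $2^b\exp(-(\delta-o(1))j\Lambda)$. The sum is $O(t^{-3/4})$.

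By Chebyshev's and Markov's inequalities, whp all but $t^{k-1/2}$ edges of $G$ satisfy
$$Z_e/Z\ge(1-\delta)\tbinom bk\big/\tbinom tk.$$
Choose $\lceil(1+3\delta)\ln(1/\gamma)\binom tk/\binom bk\rceil$ uniform $b$-cliques independently. Some choice leaves at most $(\gamma^{1+\delta}+t^{-1/2})t^k=o(\gamma t^k)$ edges uncovered. Lemma 1 covers these with $o((t/a)^k\ln(1/\gamma))$ cliques. Let $\delta\to0$ and use Proposition 1. ∎

## 7. Remarks

An almost disjunct matrix [9] excludes all false candidates for most sets of positives. Here the pools exclude all false complexes for one given $\Gamma$. Such collections are the independent covering families of Angluin and Chen [2]. In both theorems $N(\Gamma)=o(|\Gamma|)$, so proving a list complete takes far fewer tests than confirming its members one by one. Our families are much denser than the examples in [9], and the range $\gamma<t^{-1/(100k)}$ is not treated.

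The closest earlier work concerns clique covers. For random graphs of fixed density, Bollobás, Erdős, Spencer and West [3] found the order up to a factor $\ln\ln t$, which Frieze and Reed [6] removed. Guo, Patton and Warnke [7] improved the lower bound and showed that the usual formula for the order fails as $\gamma\to0$. For fixed $\gamma$ and general $k$, Rödl and Ruciński [13] found the order $t^k/(\ln t)^{k/(k-1)}$. Theorem 1 supplies the constant for every $k$, and Theorem 2 reaches polynomially small densities of complexes. The method of Theorem 1 differs from the semi-random covering procedures used in [6,7].

Several ingredients adapt known ideas.

- Lemma 1 combines Erdős's count of complete partite hypergraphs [5] with quasirandom counting in the style of [4].
- Lemma 3 is a form of the pinning lemma [11].
- Lemma 4 follows the random-order entropy method of Radhakrishnan [12] and Luria [8].
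- The deletion of heavy sets resembles the passage to spread families in [1].

The main new steps are the extremal marking in Proposition 2 and the use of that proposition to control the losses of Algorithm 1. Algorithm 1 serves only to prove existence, since the conditional laws it uses are not known to be efficiently computable.
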